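# How Much Rank Does a Diffusion Model Need? The Effect of a Moving Bottleneck on Generation

Claude

*Autonomous unpublished manuscript*

## Abstract

For score networks made of a skip connection and a term of rank $r$, George and Macris (2026) identify the codimension $d-D$ of the data as the rank needed to fit the score. We ask how much rank is needed to generate the data. The answer depends on how the output subspace of the network moves with diffusion time, which no fixed-time loss measures. For every $\alpha\in(0,1)$, we characterize the distributions that can be generated at rank $r$ with an $\alpha$-Hölder subspace. For $\alpha<1/2$, rank one generates every distribution with a finite mean. At $\alpha=1/2$ the codimension becomes necessary, and it is sufficient for smooth manifolds and regular fractals. Moving subspaces also arise from training. For Gaussian data on a subspace, rank-one loss minimizers drawn independently at each step generate the data exactly. Minimizers can remove noise at the correct rate precisely when $r>(d-D)/2$. The lower bound follows from an anti-concentration inequality valid for all data distributions, which also shows how long a rank constraint delays memorization.

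## 1 Introduction

A bottleneck is a natural way to keep a diffusion model from copying its training set. George and Macris (2026) model it by a score $s_t(y)=-y+g_t(y)$, where $g_t$ takes values in an $r$-dimensional subspace of $\mathbb R^d$. For data in a $D$-dimensional subspace, they compute training and test errors at a fixed time and find a threshold at $r=d-D$. Below it, the network cannot represent the normal component of the score. They do not study the reverse process.

In their models, each diffusion time has its own independently learned parameters. The output subspace, which we call the *decoder*, is therefore free to move, and a sampler can correct different directions at different times. This raises the question studied here: which distributions can a rank-$r$ score generate, and how much must its decoder move to do so?

### 1.1 Main Findings

- One integral, which measures the smoothness of a $(d-r)$-dimensional projection of a distribution, decides whether rank $r$ can generate it (Theorem 1).

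- Hölder exponent $1/2$ is critical. Below it, rank one suffices for all data with a finite mean. At it, the codimension threshold appears. Above it, curvature can cost additional rank (Corollaries 2 and 3).

- For Gaussian data and $r<d-D$, loss minimizers with identical errors at every time can generate mutually singular distributions. Independent minimizers generate the correct one. The threshold for removing noise at the correct rate is half the codimension (Theorem 4).

- For any data and any decoders, optimally fitted rank-$r$ scores can concentrate probability only at a limited speed. This delays memorization, but does not prevent it (Theorems 6 and 7).

## 2 Related Works

**Bottlenecks in diffusion models.** The closest work is George and Macris (2026), whose score class and data models we use. Levine and Weiss (2026) show that a bottleneck without a skip connection bounds the dimension of generated samples from above. Karimian et al. (2026) give matching bounds for samplers that retain a fixed subspace and fill its complement with noise. Jing et al. (2022) use nested subspaces. These works do not treat an arbitrarily moving subspace of fixed rank. The matrix that determines the best decoder at one time is familiar from gradient-based dimension reduction (Zahm et al., 2022).

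**Steering a diffusion.** With an unrestricted drift, exact generation is achieved by the Föllmer process (see Tzen and Raginsky, 2019). Controls acting in fewer directions than the noise are studied by Chen et al. (2016) for Gaussian endpoints and by Bondar et al. (2026) for endpoints with densities. Theorem 1 gives a necessary and sufficient condition for arbitrary, possibly singular, targets. Its proof builds on two known ideas. One is the representation of a random variable by successive adapted corrections (Dudley, 1977; Lü et al., 2012). The other is to obtain regularity of a density from the last noise increments (Debussche and Fournier, 2013).

**Random subspaces and rearrangement.** Random subspace updates are used in Langevin sampling (Ding et al., 2020; Maunu and Yao, 2024). Our contraction estimate for independent decoders is the randomized Kaczmarz computation (Strohmer and Vershynin, 2009). Theorem 6 adapts a symmetrization argument, used for divergence-free drifts by Hess-Childs et al. (2025), to drifts that compress $r$ directions.

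## 3 Preliminaries

We write $\gamma_h$ for the centered Gaussian law, or density, with covariance $hI$, and $W_1$ for the Wasserstein distance. For a subspace $F$, $\pi_F$ is the orthogonal projection and $P_F$ is the image of a law $P$ under it.

### 3.1 Diffusion Models

Let $a_t=e^{-t}$ and $h_t=1-a_t^2$. Let $P_t$ be the law of $a_tx+\sqrt{h_t}z$, where $x\sim P_0$ and $z\sim\gamma_1$ are independent. Given a score $s_t(y)=-y+g_t(y)$, the reverse process starts from $Y_T\sim\gamma_1$ and solves
$$-dY_t=(Y_t+2s_t(Y_t))\,dt+\sqrt2\,d\tilde B_t .$$
In the variables $u=a_t^2$ and $Z_u=a_tY_t$, it becomes
$$dZ_u=b_u(Z_u)\,du+dB_u,\qquad b_u(z)=g_t(z/a_t)/a_t. \tag{1}$$
Setting $Z_0=0$ and $b_u=0$ for $u<a_T^2$ reproduces the initial condition.

### 3.2 Score Model: Rank Constraint with a Moving Decoder

A *rank-$r$ score* has $g_t=\Pi_tg_t$, where the decoder $\Pi_t$ is an orthogonal projection of rank $r$. We assume that $g$ is measurable, and is locally Lipschitz with linear growth in $y$, uniformly on each time interval $[\varepsilon,T]$. The decoder is *$\alpha$-Hölder with constant $L$* if
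$$\|\Pi_t-\Pi_{t'}\|\le L|h_t-h_{t'}|^\alpha .$$
For example, a decoder that is Lipschitz in the noise level $\sqrt{h_t}$ is $1/2$-Hölder.

The *length* of a score is the expected distance travelled by its drift,
$$\Lambda=\mathbb E\int_0^1|b_u(Z_u)|\,du=2\,\mathbb E\int_0^Ta_t|g_t(Y_t)|\,dt .$$
This quantity is finite for the exact reverse process whenever $P_0$ has a finite mean. If $\Lambda<\infty$, then $Y_t$ converges almost surely as $t\downarrow0$. We say that the score *generates* $P$ if $\Lambda<\infty$ and the limit has law $P$.

### 3.3 Loss Minimizers and the Discrete Sampler

Put $g_t^*(y)=y+\nabla\log P_t(y)$. Up to an additive constant, the denoising score matching loss is $\frac{h_t}{d}\mathbb E_{P_t}|g_t-g_t^*|^2$ (Vincent, 2011). This covers the training loss, by taking $P_0$ to be the empirical law. By Pythagoras,
$$\mathbb E|g_t-g_t^*|^2=\mathbb E|g_t-\Pi_tg_t^*|^2+\operatorname{tr}\big((I-\Pi_t)M_t\big),\qquad M_t=\mathbb E\,g_t^*g_t^{*\top}. \tag{2}$$
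For a given decoder the best choice is $g_t=\Pi_tg_t^*$, which we call the *fitted score*. It is a global rank-$r$ minimizer when $\Pi_t$ projects onto a leading eigenspace of $M_t$.

To allow one independently trained network per step, we also use the DDPM sampler (Ho et al., 2020). We take noise levels $h_j=h_Tq^j$, with $0<q<1$, at times $t_j$. With $\delta_j=(1-q)h_j$, this sampler is the Euler scheme for (1):
$$Z_{j+1}=Z_j+\delta_jb_j(Z_j)+\sqrt{\delta_j}\,\xi_j,\qquad Z_0\sim\gamma_{1-h_T}. \tag{3}$$
Here the $\xi_j\sim\gamma_1$ are independent, a subscript $j$ refers to time $t_j$, and $Y_j=Z_j/a_j$. For $0<\lambda\le1$, define
$$v_0(\lambda)=1-h_T,\qquad v_{j+1}(\lambda)=\lambda v_j(\lambda)+\delta_j .$$
Then $v_j(\lambda)$ has order $\lambda^j$, $jh_j$ or $h_j$ according as $\lambda>q$, $\lambda=q$ or $\lambda<q$.

## 4 Theoretical Study

Complete proofs are in Appendix A. For a law $\nu$ on a Euclidean space, define
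$$K_\alpha(\nu)=\int_0^1\frac{W_1(\nu*\gamma_h,\nu)}{h^{1+\alpha}}\,dh .$$
The numerator is the cost of undoing a small amount of noise. It has order $\sqrt h$ for a point mass and order $h$ for a nondegenerate Gaussian.

**Theorem 1 (Distributions generated at rank $r$).** *Let $0<\alpha<1$ and $1\le r\le d$, and let $P$ have a finite mean. A rank-$r$ score with an $\alpha$-Hölder decoder can generate $P$ if and only if $K_\alpha(P_F)<\infty$ for some subspace $F$ of dimension $d-r$. More precisely, there is $C=C(d,\alpha,T)$ such that:*

*(a) If such a score generates $P$, with Hölder constant $L$, and $F$ is the kernel of $\lim_{t\downarrow0}\Pi_t$, then $K_\alpha(P_F)\le C(1+L\Lambda)$.*

*(b) If $K_\alpha(P_F)<\infty$, then such a score generates $P$ with $L=1$ and $\Lambda\le C(1+\mathbb E_P|x|+K_\alpha(P_F))$. Its decoder depends on $P$ only through $F$.*

*Proof sketch.* At noise level $h$, the decoder is tilted into $F$ by at most $Lh^\alpha$. Moving a sample a distance $\Delta$ within $F$ therefore costs length at least $\Delta/(Lh^\alpha)$. Itô's formula turns this into (a). For (b), we undo the noise of each dyadic time interval by optimal transport. Each correction is carried out by moving along a tilted decoder and returning along the untilted one. A Markovian projection converts this control into a score. ∎

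Let $r_\alpha(P)$ be the least rank $r\ge1$ that generates $P$ with an $\alpha$-Hölder decoder.

**Corollary 2 (Minimal rank).** *Let $P$ have a finite mean.*

*(a) If $\alpha<1/2$, then $r_\alpha(P)=1$.*

*(b) If $\alpha\ge1/2$, then $r_\alpha(P)\ge d-\dim_HS$ for every Borel set $S$ with $P(S)>0$, where $\dim_H$ is Hausdorff dimension.*

*(c) For $0<D<d$, we have $r_{1/2}(P)=\lceil d-D\rceil$ in each of these cases:*

- *$P$ is a nondegenerate Gaussian on a $D$-dimensional subspace;*
- *$P$ has a $C^1$ density on a smooth compact $D$-dimensional submanifold without boundary;*
- *$D$ is not an integer, $P$ has compact support of Hausdorff dimension $D$, and balls of radius $\varepsilon$ have mass at most $C\varepsilon^D$.*

*(d) If $P$ is uniform on a centered sphere in a $D$-dimensional subspace, $3\le D\le d$, then*
$$r_\alpha(P)=\begin{cases}1,&0<\alpha<1/2,\\ d-D+1,&1/2\le\alpha<3/4,\\ d-D+2,&3/4\le\alpha<1.\end{cases}$$

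The sphere is the data model in the experiments of George and Macris (2026). A constant decoder needs rank $d$ to generate it, since the output is Gaussian on the decoder's kernel.

The two-sided bound also gives the cost of approximate generation below the codimension.

**Corollary 3 (Approximate generation).** *Let $P$ have a finite mean and lie in a $D$-dimensional subspace. Let $r<d-D$ and $1/2\le\alpha<1$. Among rank-$r$ scores with $\alpha$-Hölder constant $1$, the infimum of the lengths needed for $W_1$ error at most $\varepsilon$ has order $\log(1/\varepsilon)$ if $\alpha=1/2$, and order $\varepsilon^{1-2\alpha}$ otherwise, as $\varepsilon\downarrow0$.*

We next turn to scores obtained by minimizing the loss. Let $P_0$ be the standard Gaussian on a $D$-dimensional subspace $\mathcal V$, and put $k=d-D$. Then
$$g_t^*(y)=-\frac{a_t^2}{h_t}\pi_{\mathcal V^\perp}y,\qquad M_t=\frac{a_t^4}{h_t}\pi_{\mathcal V^\perp}.$$
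By (2), the minimizers of rank $r\le k$ are exactly
$$s_t(y)=-y-\frac{a_t^2}{h_t}\Pi_ty,\qquad \operatorname{range}\Pi_t\subset\mathcal V^\perp. \tag{4}$$
All of them have the same excess loss, $a_t^4(k-r)/d$.

**Theorem 4 (Generation by loss minimizers).** *Let $1\le r\le k$ and $\rho=r/k$. Run (3) with the scores (4), and put $\mathcal E_j=\frac1k\mathbb E\operatorname{dist}(Z_j,\mathcal V)^2$.*

*(a) If all decoders equal $\Pi$, the output is standard Gaussian on the $(d-r)$-dimensional space $\ker\Pi$.*

*(b) Suppose the decoders are independent and uniform among the $r$-dimensional subspaces of $\mathcal V^\perp$. For almost every draw, $Y_j$ converges almost surely and its limit has law exactly $P_0$. Averaged over the draw, $\mathcal E_j=v_j(1-\rho(1-q^2))$.*

*(c) Every sequence of minimizers has $\mathcal E_j\ge v_j(q^{2\rho})$. Some sequence has $\mathcal E_j\le q^{-2}v_j(q^{2\rho})$ for all $j$.*

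*Hence the rate $\mathcal E_j=O(h_j)$ of the exact reverse process is attainable if and only if $r>k/2$. Independent decoders attain it on average if and only if $r>k/(1+q)$.*

*Proof sketch.* Each step contracts $r$ normal directions by the factor $q$. Random decoders spread this contraction over the whole normal space. Cycling through the coordinates spreads it almost evenly, and Theorem 6 below shows that this is optimal. ∎

Case (b) is the one selected by the estimator of George and Macris (2026), in the limit of many samples and large width, when features are drawn afresh at each step.

**Proposition 5 (Trained models).** *Keep the setting of Theorem 4.*

*(a) At each step draw an independent standard Gaussian $W_j\in\mathbb R^{p\times d}$. Minimize the population loss over $g(y)=A\tanh(W_jy/\sqrt d)$ with $\operatorname{rank}A\le r$, breaking ties between decoders uniformly within $\mathcal V^\perp$. At every width $p$, the decoders are distributed as in Theorem 4(b). Over any fixed number of steps, the total variation distance between this sampler and the sampler (4) with the same decoders tends to zero in probability as $p\to\infty$.*

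*(b) Suppose the empirical second moment of the training set has its eigenvalues on $\mathcal V$ in $(0,2]$. Then the minimizers of the training loss over linear $g$ of rank at most $r$ are exactly (4).*

The condition in (b) holds with probability tending to one when $D\to\infty$ with $n\ge6D$ samples.

The obstruction at half the codimension does not depend on Gaussian data. For a set $A$ of finite volume, let $A^*$ be the centered ball of the same volume.

**Theorem 6 (Anti-concentration).** *Let $P_0$ have a finite second moment. Run (3) with the fitted scores of any deterministic rank-$r$ decoders. For every Borel set $A$ of finite volume,*
$$\mathbb P(Z_j\in A)\le\gamma_{v_j(q^{2r/d})}(A^*). \tag{5}$$
*In particular, the density of $Y_j$ is at most $(2\pi)^{-d/2}h_j^{-r}$. If $P_0$ lies on a smooth compact $D$-dimensional submanifold and $r<(d-D)/2$, the total variation distance between the law of $Y_j$ and $P_{t_j}$ tends to one.*

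*Proof sketch.* The bound $\nabla^2\log P_t\succeq-I/h_t$ implies that one drift step is injective and multiplies volumes by at least $q^r$. The Riesz rearrangement inequality carries the comparison through the noise step. ∎

**Theorem 7 (Memorization).** *Let $P_0$ be the empirical law of distinct points $x_1,\dots,x_n$. Run (3) with fitted scores of rank $r\ge1$.*

*(a) For any deterministic decoders and every $j$,*
$$\mathbb P\Big(\min_i|Y_j-x_i|\le\tfrac12\sqrt d\;h_j^{r/d}\Big)\le n\,(\sqrt e/2)^d .$$

*(b) Suppose the decoders are independent and uniform in $\mathbb R^d$. Almost surely, $Y_j$ converges to a training point and $\min_i|Y_j-x_i|=O(h_j^\kappa)$ for every*
$$\kappa<\kappa_q:=\min\Big\{\frac12,\ \frac{\log\left(1-\frac rd(1-q^2)\right)}{2\log q}\Big\}.$$

*Proof sketch.* Part (a) follows from the density bound. For (b), noise keeps the sampler away from the boundaries between nearest-neighbor cells. Each late step therefore contracts toward the nearest training point. ∎

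As $q\uparrow1$, $\kappa_q$ tends to $\min\{1/2,r/d\}$. For $r\le d/2$, the exponent in (a) is therefore sharp on fine grids, for every training set.

## 5 Discussion

**Regular decoders: $\alpha\ge1/2$.** In this regime the threshold $d-D$ governs generation as well as the loss, and it extends to manifolds and fractals. By Corollary 2(b), a generated law has no atoms when $r<d$. Exact copying is then impossible, however the network was trained. Corollary 3 shows that this protection is weakest at $\alpha=1/2$, where near-copies of a point cost only logarithmic length.

**Rough decoders: $\alpha<1/2$.** Here rank does not restrict the generated law. Since $F$ is arbitrary in Theorem 1(b), a single data-independent rank-one decoder serves for all targets, including all training sets.

**Independently trained decoders.** A rank-one minimizer removes only a fraction $1/k$ of the excess loss of the bare skip connection. By Theorem 4(b), it can still generate the data exactly. Rank instead sets the speed of convergence: on fine grids, the distance to the data behaves like $h^{r/k}$ for $r<k/2$. Its regularizing effect therefore depends on early stopping, as Theorem 7 quantifies.

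## 6 Conclusion, Limitations, and Future Work

We characterized the distributions generated by rank-constrained scores in terms of the time regularity of the decoder. For loss minimizers on Gaussian data, we found exact generation at rank one and a rate threshold at half the codimension.

The necessary condition in Theorem 1 applies to networks of any width. The sufficient condition constructs general smooth functions of $y$, its constants depend on $d$, and we do not claim that training finds them. Proposition 5 does not cover nonlinear random features trained on proportionally many samples. All results concern stochastic samplers. It remains open whether fitted scores attain the half-codimension threshold on curved manifolds, and how regular the decoders of practical time-conditioned networks are.

# Supplementary Materials

## A Proofs

### A.1 The Cost of Undoing Noise

Let $\nu$ be a law with finite mean on an $m$-dimensional Euclidean space, and put $\omega(h)=W_1(\nu*\gamma_h,\nu)$. We write $\|\cdot\|_1$ for both the $L^1$ norm and the total variation norm of a signed measure.

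**Lemma 8.**

*(i) $\omega(h)\le\sqrt{mh}$. Hence $K_\alpha(\nu)<\infty$ for $\alpha<1/2$.*

*(ii) If $\eta_j=\eta_02^{-j}$ with $\eta_0\le1$, then $\sum_{j\ge0}\eta_j^{-\alpha}\omega(\eta_j)\le8K_\alpha(\nu)$.*

*(iii) If $K_\alpha(\nu)<\infty$ for some $\alpha\ge1/2$, then $\nu$ has a density.*

*(iv) If $\|\nu(\cdot+w)-\nu\|_1\le C|w|^s$ for all $w$, where $0<s\le1$, then $K_\alpha(\nu)<\infty$ for $\alpha<(1+s)/2$.*

*Proof.* (i) Couple $x$ with $x+\sqrt h z$.

(ii) Convolution contracts $W_1$, so $\omega(h)\le\omega(\tau)+\omega(h-\tau)$. Averaging over $\tau\in[h/4,3h/4]$ gives
$$h^{-\alpha}\omega(h)\le4\int_{h/4}^h\omega(\tau)\tau^{-1-\alpha}\,d\tau .$$
The intervals $(\eta_j/4,\eta_j]$ cover each point at most twice.

(iii) If $|f|\le1$, then $f*\gamma_h$ is $h^{-1/2}$-Lipschitz. Therefore $\|\nu*\gamma_{2h}-\nu*\gamma_h\|_1\le h^{-1/2}\omega(h)$. By (ii), the densities $\nu*\gamma_{2^{-j}}$ are Cauchy in $L^1$. Their weak limit is $\nu$.

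(iv) Since $\int\nabla\gamma_\tau=0$,
$$\|\nabla(\nu*\gamma_\tau)\|_1\le\int\|\nu(\cdot-w)-\nu\|_1|\nabla\gamma_\tau(w)|\,dw\le C\tau^{(s-1)/2}.$$
Testing the heat equation against $1$-Lipschitz functions gives
$$\omega(h)\le\frac12\int_0^h\|\nabla(\nu*\gamma_\tau)\|_1\,d\tau\le Ch^{(1+s)/2}.\qquad∎$$

### A.2 Proof of Theorem 1

Put $\nu=P_F$, $m=d-r$ and $E=F^\perp$.

#### A.2.1 Necessity

Let $u=1-h_t$. Since $\Pi_tb_u=b_u$, we have $\pi_Fb_u=(\Pi_t-\pi_E)b_u$, and hence
$$|\pi_Fb_u|\le L(1-u)^\alpha|b_u|. \tag{6}$$
Let $f$ be a $1$-Lipschitz function on $F$ with bounded derivatives of all positive orders, and set $\varphi=f*\gamma_h-f$. Itô's formula for $(\varphi*\gamma_{1-u})(\pi_FZ_u)$ gives
$$\int\varphi\,d\nu=(\varphi*\gamma_1)(0)+\mathbb E\int_0^1\big\langle\nabla(\varphi*\gamma_{1-u})(\pi_FZ_u),\,\pi_Fb_u(Z_u)\big\rangle\,du .$$
The first term is at most $W_1(\gamma_{1+h},\gamma_1)\le Ch$. Since $\|\partial_\tau\gamma_\tau\|_1\le C/\tau$, we also have
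$$|\nabla(\varphi*\gamma_\tau)|\le\|\gamma_{\tau+h}-\gamma_\tau\|_1\le C\min\{1,h/\tau\}.$$
Take the supremum over $f$. Kantorovich duality and (6) yield
$$\omega(h)\le Ch+CL\int_0^1\min\{1,h/\tau\}\,\tau^\alpha\,\mathbb E|b_{1-\tau}(Z_{1-\tau})|\,d\tau .$$
Integrate against $h^{-1-\alpha}dh$ on $(0,1)$, and use
$$\int_0^\infty\min\{1,h/\tau\}\,h^{-1-\alpha}\,dh=\frac{\tau^{-\alpha}}{\alpha(1-\alpha)} .$$
This gives $K_\alpha(\nu)\le C(1+L\Lambda)$.

#### A.2.2 Sufficiency

Let $\eta_j=h_T2^{-j}$ and $u_j=1-\eta_j$, so that $u_j-u_{j-1}=\eta_j$. Take a Brownian motion $B$ and uniform variables $U,U_0,U_1,\dots$, all independent. Let $\mathcal F_u$ be the completed $\sigma$-field generated by all the uniform variables and by $B$ up to time $u$.

**Step 1: Construct the corrections.** Use $U_0$ to draw $N_0\sim\nu$. If $N_{j-1}\sim\nu$ has been constructed, then
$$N_{j-1}+\pi_F(B_{u_j}-B_{u_{j-1}})\sim\nu*\gamma_{\eta_j}.$$
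Use $U_j$ to couple this variable optimally with a variable $N_j\sim\nu$. Then $S_j=N_j-\pi_FB_{u_j}$ is $\mathcal F_{u_j}$-measurable, and
$$\mathbb E|S_j-S_{j-1}|=\omega(\eta_j).$$
These numbers are summable by Lemma 8(i), so $N_j$ converges in $L^1$ to some $N\sim\nu$. Disintegrate $P$ over $\pi_F$, and use $U$ to draw $X\sim P$ with $\pi_FX=N$. Put $R=X-B_1$. Then $S_j\to\pi_FR$ in $L^1$.

By martingale convergence, $\mathbb E[\pi_ER\mid\mathcal F_{u_j}]\to\pi_ER$ in $L^1$. Choose $j_1<j_2<\cdots$ so that the error at $j_\ell$ is at most $2^{-\ell}$. Set $H_j=0$ for $j<j_1$, and $H_j=\mathbb E[\pi_ER\mid\mathcal F_{u_{j_\ell}}]$ for $j_\ell\le j<j_{\ell+1}$. Then
$$\sum_j\mathbb E|H_j-H_{j-1}|\le\mathbb E|R|+2 .$$

By truncation, choose bounded $\mathcal F_{u_j}$-measurable variables $R_j$ with $\mathbb E|R_j-S_j-H_j|\le4^{-j}$. Put $R_{-1}=0$ and $\Delta_j=R_j-R_{j-1}$. Then $\sum_{j\ge0}\Delta_j=R$, and Lemma 8(ii) gives
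$$\sum_{j\ge0}\Big(\mathbb E|\pi_E\Delta_j|+\eta_j^{-\alpha}\,\mathbb E|\pi_F\Delta_j|\Big)\le C\big(1+\mathbb E|X|+K_\alpha(\nu)\big). \tag{7}$$

**Step 2: Carry out each correction at rank $r$.** Fix orthonormal bases $e_1,\dots,e_r$ of $E$ and $f_1,\dots,f_m$ of $F$. Fix smooth probability densities $\chi_0,\dots,\chi_m$ with disjoint compact supports in $(0,1)$. Choose a smooth curve $c:[0,1]\to F$ that vanishes near the endpoints and on $\operatorname{supp}\chi_0$, and equals $f_i$ on $\operatorname{supp}\chi_i$ for $i\ge1$.

Let $I_j=[u_{j+1},u_{j+2})$, so that $|I_j|=\eta_j/4$. For $u\in I_j$, set
$$\theta=\frac{u-u_{j+1}}{|I_j|},\qquad \epsilon_j=c_0\eta_j^\alpha,\qquad \zeta(u)=\epsilon_jc(\theta),$$
where $c_0\in(0,1]$ is a constant. Set $\zeta=0$ before $u_1$. The decoder at time $u$ projects onto
$$\operatorname{span}\{e_1+\zeta(u),e_2,\dots,e_r\}.$$
On each $I_j$, the function $\zeta$ is $\alpha$-Hölder with constant $4c_0\|c'\|_\infty$ and vanishes at the endpoints. It is therefore globally $\alpha$-Hölder with twice that constant. The projection is a Lipschitz function of $\zeta$, so a small $c_0$ gives $L\le1$.

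Put $\lambda_{ji}=\langle\Delta_j,f_i\rangle/\epsilon_j$. Define $\beta_u=0$ before $u_1$, and for $u\in I_j$,
$$\beta_u=\frac1{|I_j|}\Big[\sum_{i=1}^m\chi_i(\theta)\,\lambda_{ji}\,(e_1+\epsilon_jf_i)+\chi_0(\theta)\Big(\pi_E\Delta_j-\sum_{i=1}^m\lambda_{ji}e_1\Big)\Big].$$
At every time, $\beta_u$ lies in the range of the decoder. Also $\int_{I_j}\beta_u\,du=\Delta_j$, and $\mathbb E\int_0^1|\beta_u|\,du$ is at most a constant times the left side of (7). Consequently
$$\tilde Z_u:=B_u+\int_0^u\beta_{u'}\,du'\ \longrightarrow\ B_1+R=X\qquad\text{almost surely as }u\uparrow1 .$$

**Step 3: Convert the control into a score.** For $u\in I_j$, write $\tilde Z_u=\Xi_u+(B_u-B_{u_j})$. Both $\Xi_u$ and $\beta_u$ are $\mathcal F_{u_j}$-measurable. Hence a version of $\mathbb E[\beta_u\mid\tilde Z_u=z]$ is
$$b_u(z)=\frac{\mathbb E[\beta_u\,\gamma_{u-u_j}(z-\Xi_u)]}{\mathbb E[\gamma_{u-u_j}(z-\Xi_u)]}.$$
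This function takes values in the range of the decoder. It is bounded on $I_j\times\mathbb R^d$, because $\Delta_j$ is bounded. Since $u-u_j\ge\eta_{j+1}$, it is smooth and locally Lipschitz in $z$, uniformly on $I_j$. With $b_u=0$ before $u_1$, it defines a rank-$r$ score through (1), and (1) has a unique strong solution on $[0,1)$.

We use the following case of Gyöngy's theorem (1986). If $\beta$ is bounded and progressively measurable and $\tilde Z=B+\int\beta$, then the equation with unit noise and drift $\mathbb E[\beta_u\mid\tilde Z_u=z]$, started at zero, has a weak solution with the same one-time marginals as $\tilde Z$.

Apply this on each $[0,u_j]$. By uniqueness, $Z_u$ and $\tilde Z_u$ have the same law for every $u<1$. Conditional Jensen gives $\Lambda\le\mathbb E\int_0^1|\beta_u|\,du$, which is the required bound. Thus $Z_u$ converges almost surely, and its limit has the law of $X$. ∎

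### A.3 Proof of Corollary 2

Part (a) follows from Theorem 1 and Lemma 8(i). For (b), suppose rank $r<d$ generates $P$. By Lemma 8(iii), $P_F$ has a density for some $F$ of dimension $d-r$. Then $\pi_FS$ has positive volume in $F$, so $\dim_HS\ge d-r$.

For (c), the lower bounds follow from (b). For the upper bounds, it suffices to find $F$ of dimension $\lfloor D\rfloor$ such that $P_F$ satisfies Lemma 8(iv) with some $s>0$. In the Gaussian case, take the data subspace and $s=1$.

*Manifolds.* Let $G$ be a $D\times d$ standard Gaussian matrix. Its absolute determinant on a tangent space $T_x$ is distributed as a product of independent chi variables with $1,\dots,D$ degrees of freedom. This has a finite moment of order $-1/2$. By Fubini, we can fix a full-rank $G$ whose row space $F$ satisfies
$$\int J^{-1/2}\,dP<\infty,\qquad J(x)=|\det(\pi_F|_{T_x})| .$$
The function $J$ is Lipschitz, and is smooth where positive. Take a smooth $\chi:[0,\infty)\to[0,1]$ that vanishes on $[0,1]$ and equals one on $[2,\infty)$. For $\delta\le1$, let $\nu_\delta$ be the projection of $\chi(J/\delta)P$ to $F$. Markov's inequality gives $\|P_F-\nu_\delta\|_1\le C\delta^{1/2}$.

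Lift a unit vector $e\in F$ to the tangent field $\tilde e=(\pi_F|_{T_x})^{-1}e$. On $\{J\ge\delta\}$, Cramer's rule gives $|\tilde e|\le C\delta^{-1}$ and $|\operatorname{div}\tilde e|\le C\delta^{-2}$. If $p$ is the density of $P$, integration by parts gives, for smooth $\varphi$,
$$\Big|\int\partial_e\varphi\,d\nu_\delta\Big|=\Big|\int(\varphi\circ\pi_F)\operatorname{div}\big(\chi(J/\delta)\,p\,\tilde e\big)\Big|\le C\delta^{-2}\|\varphi\|_\infty .$$
Hence $\|P_F(\cdot+w)-P_F\|_1\le C(\delta^{1/2}+|w|\delta^{-2})$. Taking $\delta=|w|^{2/5}$ for $|w|\le1$ gives $s=1/5$.

*Fractals.* Put $m=\lfloor D\rfloor$. The case $m=0$ is trivial. Otherwise choose $s>0$ with $m+2s<D$. Average over $m$-dimensional subspaces and use the Fourier formula for Riesz energies, as in the Marstrand–Mattila projection theorem (Mattila, 2015, Chapters 3–5):
$$\int\!\!\int_F|\hat P(\xi)|^2|\xi|^{2s}\,d\xi\,dF=c\int_{\mathbb R^d}|\hat P(\xi)|^2|\xi|^{m+2s-d}\,d\xi=c'\iint\frac{dP(x)\,dP(y)}{|x-y|^{m+2s}} .$$
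The right side is finite by the bound on balls. So some $P_F$ has a compactly supported density in the Sobolev space $H^s$. Plancherel and Cauchy–Schwarz give the hypothesis of Lemma 8(iv).

*The sphere.* The sphere has dimension $D-1$, so (b) gives $r_\alpha\ge d-D+1$ for $\alpha\ge1/2$. Up to scaling, its projection to a hyperplane of the data subspace has density proportional to $(1-|z|^2)^{-1/2}$ on the unit ball. Splitting off a boundary shell of width $2|w|$ verifies Lemma 8(iv) with $s=1/2$. Its projection to $D-2$ dimensions is uniform on a ball, for which $s=1$. This proves the upper bounds in (d).

It remains to exclude $\dim F=D-1$ when $\alpha\ge3/4$. If $K_\alpha(P_F)<\infty$, then $P_F$ has a density, so $\pi_F$ maps the data subspace onto $F$. Thus $P_F$ is an invertible linear image of the first projection above, and is supported on an ellipsoid.

For small $h$, mass at least $ch^{1/4}$ lies within $\sqrt h$ of the boundary. Noise $\gamma_h$ sends each such point a distance at least $\sqrt h$ beyond a supporting hyperplane with probability bounded below. Testing against the distance to the ellipsoid gives $\omega(h)\ge c'h^{3/4}$. Hence $K_\alpha(P_F)=\infty$, a contradiction. ∎

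### A.4 Proof of Corollary 3

Let the score generate $Q$ with $W_1(Q,P)\le\varepsilon$, and take $F$ from Theorem 1(a). Since $d-r>D$, there is a unit vector $e\in F$ orthogonal to the data subspace. Testing against $|\langle e,\cdot\rangle|$ gives
$$W_1(Q_F*\gamma_h,Q_F)\ge\sqrt{2h/\pi}-\varepsilon\ge\sqrt h/4\qquad\text{for }h\ge4\varepsilon^2 .$$
Theorem 1(a) yields $1+\Lambda\ge c\int_{4\varepsilon^2}^1h^{-1/2-\alpha}\,dh$, which has the stated order.

Conversely, $Q=P*\gamma_{\varepsilon^2/d}$ satisfies $W_1(Q,P)\le\varepsilon$. For any $F$,
$$W_1(Q_F*\gamma_h,Q_F)\le W_1(\gamma_{\varepsilon^2/d+h},\gamma_{\varepsilon^2/d})\le C\min\{\sqrt h,h/\varepsilon\}.$$
Theorem 1(b) gives the matching upper bound. ∎

### A.5 Proof of Theorem 4

With the scores (4), the sampler is
$$Z_{j+1}=(I-(1-q)\Pi_j)Z_j+\sqrt{\delta_j}\,\xi_j .$$
Its component in $\mathcal V$ is a Gaussian martingale with covariance $(1-h_j)\pi_{\mathcal V}$. It converges almost surely to a variable with law $P_0$.

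(a) The same argument applies on $\ker\Pi$. On the range of $\Pi$, the coordinate variances are $v_j(q^2)$. These are summable, so that component tends to zero almost surely.

(b) For $z\in\mathcal V^\perp$,
$$\mathbb E|(I-(1-q)\Pi_j)z|^2=|z|^2-(1-q^2)\,\mathbb E|\Pi_jz|^2=\big(1-\rho(1-q^2)\big)|z|^2. \tag{8}$$
Independence gives the formula for $\mathcal E_j$. It is summable in $j$, so the normal component tends to zero almost surely. By Fubini, this holds for almost every fixed sequence of decoders. Finally, $a_j\to1$.

(c) The normal component is the sampler of Theorem 6 in dimension $k$, with a point mass at zero as data. Applying (5) to centered balls and integrating the tails gives $\mathcal E_j\ge v_j(q^{2\rho})$.

For the upper bound, let $\Pi_j$ select the coordinates $jr+1,\dots,jr+r$ modulo $k$ in an orthonormal basis of $\mathcal V^\perp$. In any $\ell$ consecutive steps, each coordinate is selected at least $\rho\ell-1$ times. A contribution to its variance is therefore multiplied by at most $q^{-2}q^{2\rho\ell}$ over these steps. Summing the contributions gives $\mathcal E_j\le q^{-2}v_j(q^{2\rho})$.

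The two thresholds follow because $v_j(\lambda)=O(h_j)$ exactly when $\lambda<q$. ∎

### A.6 Proof of Proposition 5

(a) Fix a step. Let $g^{(p)}$ be the coordinatewise $L^2(P_t)$ projection of $g_t^*$ onto the span of the features. It takes values in $\mathcal V^\perp$. As in (2), the minimizer is $\hat\Pi g^{(p)}$, where $\hat\Pi$ is a leading eigenprojection of $\hat M=\mathbb E\,g^{(p)}g^{(p)\top}$. This is the population form of the estimator in George and Macris (2026).

Let $O$ be orthogonal and fix $\mathcal V$ pointwise. It preserves $P_t$ and commutes with $g_t^*$. Replacing $W$ by the equally distributed $WO^\top$ therefore replaces $\hat M$ by $O\hat MO^\top$. Hence $\hat\Pi$ is uniform in $\mathcal V^\perp$. Decoders at different steps are independent.

Couple the widths through an infinite sequence of rows, which is almost surely dense in $\mathbb R^d$. The map $w\mapsto\tanh\langle w,\cdot\rangle$ is continuous into $L^2(P_t)$, and $\epsilon^{-1}\tanh(\epsilon\langle w,\cdot\rangle)\to\langle w,\cdot\rangle$ there as $\epsilon\to0$. The closed span of the features thus contains the linear functions, and $g^{(p)}\to g_t^*$ in $L^2(P_t)$.

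Couple the two samplers step by step. Over $J$ steps, their total variation distance is at most
$$\sum_{j<J}\mathbb E\min\big\{1,\ C_j|g_j^{(p)}-g_j^*|(Y_j)\big\},$$
where $Y_j$ follows the sampler (4). This $Y_j$ is a centered Gaussian whose covariance is bounded above and below independently of the decoders. Since $g_j^{(p)}\to g_j^*$ locally in Lebesgue measure, each term tends to zero.

(b) Let $\hat C$ be the empirical second moment, and put $\Sigma=a^2\hat C+hI$. The unconstrained linear minimizer is $g(y)=(I-\Sigma^{-1})y$, with second moment $(\Sigma-I)^2\Sigma^{-1}$. An eigenvalue $\lambda$ of $\hat C$ gives the eigenvalue
$$\frac{a^4(\lambda-1)^2}{a^2\lambda+h}.$$
This equals $a^4/h$ at $\lambda=0$ and is smaller for $0<\lambda\le2$. The optimal decoders are therefore exactly those in $\mathcal V^\perp$, where $I-\Sigma^{-1}$ acts as $-a^2/h$. ∎

### A.7 Proof of Theorem 6

Write $Z\prec v$ if $\mathbb P(Z\in A)\le\gamma_v(A^*)$ for all Borel sets $A$ of finite volume. Initially $Z_0\prec1-h_T$.

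**Step 1: Drift.** We have
$$\nabla^2\log P_t(y)=-\frac I{h_t}+\frac{a_t^2}{h_t^2}\operatorname{Cov}(x\mid y)\succeq-\frac I{h_t}.$$
Hence the fitted drift is $b_j=\Pi_j\nabla\psi_j$ for a smooth $\psi_j$ with $\nabla^2\psi_j\succeq a_j^{-2}(1-1/h_j)I=-I/h_j$.

The map $\Phi(z)=z+\delta_jb_j(z)$ preserves each affine plane parallel to the decoder. On each such plane it is the gradient of a function with Hessian at least $(1-\delta_j/h_j)I=qI$. Thus $\Phi$ is injective, and its block triangular Jacobian has determinant at least $q^r$. It follows that $\operatorname{vol}\Phi^{-1}(A)\le q^{-r}\operatorname{vol}A$. Therefore $Z\prec v$ implies $\Phi(Z)\prec q^{2r/d}v$.

**Step 2: Noise.** Suppose $Z\prec v$. Then $Z$ has a density $p$. Let $p^*$ be its symmetric decreasing rearrangement. The Riesz inequality (Lieb and Loss, 2001, Theorem 3.7) states that $\int f_1\,(f_2*f_3)\le\int f_1^*\,(f_2^**f_3^*)$ for nonnegative functions vanishing at infinity. It gives
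$$\mathbb P(Z+\sqrt\delta\,\xi\in A)=\int p\,(1_A*\gamma_\delta)\le\int p^*\,(1_{A^*}*\gamma_\delta).$$
The function $1_{A^*}*\gamma_\delta$ is radially nonincreasing, so it is a positive mixture of indicators of centered balls. Since $Z\prec v$, the density $p^*$ gives each such ball at most its $\gamma_v$ mass. The last integral is therefore at most $\gamma_{v+\delta}(A^*)$. Induction proves (5).

**Step 3: Consequences.** For $\lambda\le1$,
$$v_j(\lambda)\ge\lambda^j\Big(1-h_T+\sum_{i<j}\delta_i\Big)=\lambda^ja_j^2 .$$
By (5), the density of $Y_j=Z_j/a_j$ is at most $(2\pi)^{-d/2}q^{-rj}\le(2\pi)^{-d/2}h_j^{-r}$.

Suppose $P_0$ lies on a smooth compact $D$-dimensional submanifold $S$. The $j\sqrt{h_j}$-neighborhood of $a_jS$ has $P_{t_j}$ mass tending to one, and volume $O\big((j\sqrt{h_j})^{d-D}\big)$. Its probability under the sampler is $O\big(j^{d-D}h_j^{(d-D)/2-r}\big)$, which tends to zero when $r<(d-D)/2$. ∎

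### A.8 Proof of Theorem 7

(a) A ball of radius $\epsilon\sqrt d$ has volume at most $(2\pi e)^{d/2}\epsilon^d$. Apply the density bound of Theorem 6 to $n$ balls with $\epsilon=h_j^{r/d}/2$.

(b) The fitted drift is $b_j(z)=\Pi_j(m_j(z)-z)/h_j$. Here $m_j(z)$ is the average of the $x_i$ with weights proportional to
$$\exp\big(-|z-x_i|^2/(2h_j)+|x_i|^2/2\big).$$
Let $\hat x_j$ be a training point nearest to $Z_j$, and put $d_j=|Z_j-\hat x_j|$. Constants below may depend on the training set.

Let $A_j$ be the event that $Z_j$ lies within $h_j^{3/4}$ of the bisecting hyperplane of two training points. Given the past, $Z_j$ is Gaussian with covariance $\delta_{j-1}I$. Hence $\mathbb P(A_j)\le Ch_j^{1/4}$, and almost surely only finitely many $A_j$ occur. Outside $A_j$,
$$|m_j(Z_j)-\hat x_j|\le C\exp(-ch_j^{-1/4})\le C'h_j,$$
and therefore
$$Z_{j+1}-\hat x_j=(I-(1-q)\Pi_j)(Z_j-\hat x_j)+O(h_j)+\sqrt{\delta_j}\,\xi_j. \tag{9}$$

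Fix $J\ge1$. For $j\ge J$, let $\iota_j$ be the indicator that none of $A_J,\dots,A_{j-1}$ occurs. Put $\lambda=1-\frac rd(1-q^2)$. Since $\Pi_j$ is independent of $Z_0,\dots,Z_j$, equation (9) and the computation (8) in dimension $d$ give
$$\|\iota_{j+1}d_{j+1}\|_{L^2}\le\sqrt\lambda\,\|\iota_jd_j\|_{L^2}+C\sqrt{h_j}.$$
Iterating yields $\|\iota_jd_j\|_{L^2}\le C_J\,j\,h_j^{\kappa_q}$. By Markov's inequality and Borel–Cantelli, $\iota_jd_j=O(h_j^\kappa)$ almost surely for every $\kappa<\kappa_q$.

Almost surely there is a $J$ for which all $\iota_j$ equal one, so $d_j=O(h_j^\kappa)$. By (9), the increments of $Z_j$ are then summable, and the limit is a training point. Finally, $|Y_j-Z_j|=O(h_j)$. ∎
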